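\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Linear response bounds and low-temperature order for Ising and XY ferromagnets on uniformly transient graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean-field theory, once made consistent with its own linear response, predicts that a homogeneous ferromagnet orders at low temperature if the random walk defined by its couplings is transient. For continuous spins, proofs of order have needed reflection positivity or other special geometry. We consider Ising ($n=1$) and XY ($n=2$) spins with non-negative couplings and aligned fields on an arbitrary finite graph. We bound the exact response matrix by a mean-field response matrix, with each coupling rescaled by the ratio of the factorized belief to the true pair correlation. The diagonal consistency identity then shows that all magnetizations are at least $1/\sqrt2$ whenever the effective resistance from every site to the field is at most $1/(4n)$. Both models therefore order at low temperature on every uniformly transient graph. On a vertex-transitive graph with summable couplings, the XY model orders at low temperature if and only if the walk is transient, which is a converse to the Mermin--Wagner theorem. In the low-resistance regime we prove the spin-wave law for the XY model, with an error uniform over graphs. When all sites have the same total coupling and the walk rarely returns, we show that the mean-field critical temperature is asymptotically exact for both models.
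\end{abstract}

\section{Introduction}

A variational approximation offers two estimates of a covariance, one from its beliefs and one from linear response. Raymond and Ricci-Tersenghi~\cite{RRT,RRT2} proposed to force the two to agree; see also~\cite{YT}. For naive mean field (NMF) the requirement is that the self-response of each spin equal its variance, and it gives the adaptive-TAP equations~\cite{OW}. At zero magnetization these are the equations of a spherical model~\cite{BK}. This single constraint makes a local approximation sensitive to the whole graph. On a recurrent lattice the paramagnetic solution exists at all temperatures, in line with its persistence on the triangular lattice in~\cite{RRT}. On a transient lattice it ends at a temperature fixed by an effective resistance. We ask whether the true model must then order.

For reflection positive couplings it must, by the infrared bound of Fr\"ohlich, Simon and Spencer~\cite{FSS,FILS}. That property is confined to special lattices and is lost under a generic change of the couplings. Other proofs of order for continuous spins on $\mathbb Z^d$, $d\ge3$, use duality, renormalization or special families of paths~\cite{FS,KK,Bal,GS}. On general graphs, recurrence forbids the breaking of a continuous symmetry~\cite{Mer,MW}. A converse for graphs that are transient on average was put forward in~\cite{BCV}, but we know of no complete proof for continuous spins, even for all transient Cayley graphs. The Ising case on Cayley graphs was settled only in~\cite{DGRSY}, through percolation. It was extended to uniformly transient graphs in~\cite{EST} by counting cutsets, a method that does not apply to a continuous symmetry.

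In this paper we prove an upper bound on linear response for Ising and XY ferromagnets on any graph and at any temperature (Theorem~\ref{thm:response}). The bound depends on the magnetizations, so the diagonal constraint turns it into a closed inequality for them. This gives order at the predicted threshold up to a factor of four (Theorem~\ref{thm:order}), and the converse to the Mermin--Wagner theorem for the XY model on vertex-transitive graphs (Corollary~\ref{cor:infinite}). The factor tends to one on regular weighted graphs whose walk rarely returns (Theorem~\ref{thm:weak}). The XY results are our main contribution. For Ising spins we obtain an explicit threshold and a short proof of a qualitatively known result.

Several ingredients are classical. We use Ginibre's duplicate variables~\cite{Gin} and an inequality of diamagnetic type~\cite{BFS}; for a single copy of the XY model, such inequalities bound the variance of the spin current (see~\cite{vEL}). Closing a self-consistent estimate by continuity is also a standard device, used for a sigma model in~\cite{DSZ}. The step we believe to be new is to let the gauge field rotate two independent copies into one another. Averaging the resulting current over one copy leaves a \emph{linear} function of the other.

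\subsection{Spin models and linear response}

Let $s_1,\dots,s_N$ be unit vectors in $\mathbb R^n$, with $n=1$ or $n=2$, and fix a unit vector $v$. The Hamiltonian, with the inverse temperature absorbed, is
\begin{equation}
\mathcal H=-\sum_{i<j}J_{ij}\,s_i\cdot s_j-\sum_i H_i\,v\cdot s_i\;,\qquad J_{ij},H_i\ge0\;.
\label{eq:Ham}
\end{equation}
We write $\Tr$ for the uniform average over spins and $\av{\cdot}$ for the average with weight $\exp(-\mathcal H)$. Fields are treated as couplings $J_{i0}=H_i$ to an extra vertex $0$ carrying the fixed spin $s_0=v$. Let $I$ be the set of unordered pairs in $\{0,\dots,N\}$ with $J_{ij}>0$. \emph{We assume throughout that $I$ connects every vertex to $0$.}

By symmetry $\av{s_i}=m_iv$. Put $C_{ij}=\av{s_i\cdot s_j}$, so that $m_0=1$ and $C_{i0}=m_i$. All $m_i$ and $C_{ij}$ lie in $(0,1]$: their expansions in the couplings have numerators with non-negative terms, and a connecting path gives a positive term. We write
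\[
M=\mathrm{diag}(m_1,\dots,m_N)\;,\qquad \mu=\min_i m_i^2\;.
\]
Let $\xi_i=s_i-m_iv$. The linear response along a unit vector $u$ is the $N\times N$ matrix
\begin{equation}
\chi^u_{ij}=\av{(u\cdot\xi_i)(u\cdot\xi_j)}\;.
\end{equation}
We write $\chi^\parallel$ for $u=v$ and $\chi^\perp$ for $u\perp v$. The exact model satisfies the diagonal constraint
\begin{equation}
\chi^\parallel_{ii}+\chi^\perp_{ii}=1-m_i^2\;,
\label{eq:diag}
\end{equation}
where the second term is absent for $n=1$.

For positive conductances $c$ on $I$, define the $N\times N$ Laplacian $L(c)$ by
\begin{equation}
f^TL(c)f=\sum_{ij\in I}c_{ij}(f_i-f_j)^2\;,\qquad f_0=0\;.
\end{equation}
It is positive definite, and increasing in $c$ for the order $\preceq$ of quadratic forms. Put
\begin{equation}
L=L(J)\;,\qquad R_i=[L^{-1}]_{ii}\;,\qquad R=\max_iR_i\;.
\end{equation}
Thus $R_i$ is the effective resistance between $i$ and $0$. The maximum principle gives $0\le[L^{-1}]_{ji}\le R_i$.

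Constrained NMF approximates the response in each direction by $(D-J)^{-1}$, with the diagonal matrix $D$ tuned to satisfy (\ref{eq:diag}). On an infinite translation-invariant lattice in zero field, stability requires $D_{ii}\ge\sum_jJ_{ij}$. The self-response then cannot exceed the resistance $R$ to infinity, and the paramagnetic solution is lost when
\begin{equation}
nR<1\;.
\label{eq:prediction}
\end{equation}
This prediction is only motivation and is not used in the proofs.

The ratio of the true pair correlation to the factorized belief is $\varrho_{ij}=C_{ij}/(m_im_j)$. It defines two sets of conductances $c^\pm_{ij}=J_{ij}m_im_j\varrho_{ij}^{\pm1}$, that is,
\begin{equation}
c^-_{ij}=\frac{J_{ij}m_i^2m_j^2}{C_{ij}}\;,\qquad c^+_{ij}=J_{ij}C_{ij}\;.
\end{equation}

\begin{theorem}\label{thm:response}
For the ferromagnet (\ref{eq:Ham}) with $n\in\{1,2\}$, and any unit vector $u$,
\begin{equation}
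\chi^u\preceq M\,L(c^-)^{-1}M\;.
\label{eq:upper}
\end{equation}
For $n=2$ one also has
\begin{equation}
\chi^\perp\succeq M\,L(c^+)^{-1}M\;.
\label{eq:lower}
\end{equation}
\end{theorem}

The bound (\ref{eq:lower}) is the classical Bogoliubov inequality~\cite{Mer}; the new statement is (\ref{eq:upper}). The inverses of the two bounds, $Q^\pm=M^{-1}L(c^\pm)M^{-1}$, have the form of an NMF Hessian. Their off-diagonal entries are $-J_{ij}\varrho_{ij}^{\pm1}$, and their diagonal, which contains the reaction term, is fixed by $Q^\pm m=H$. For the XY model, the error of the factorized beliefs on the edges therefore controls the transverse response on all scales.

Since $c^-\ge\mu^2J$ and $c^+\le J$, we have in particular
\begin{equation}
\chi^u\preceq\mu^{-2}ML^{-1}M\;,\qquad \chi^\perp\succeq ML^{-1}M\;.
\label{eq:crude}
\end{equation}
On a torus with any translation-invariant ferromagnetic couplings $J_x$ and a uniform field $H>0$, (\ref{eq:upper}) gives
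\begin{equation}
\hat\chi^u(k)\le\frac{1}{H/m+m^2\sum_xJ_x(1-\cos k\cdot x)}\;.
\end{equation}
This is an infrared bound, weakened by the factor $m^2$ but free of reflection positivity.

\subsection{Two copies and response bounds}

Take two copies $s,s'$ of the model, with fixed spins $s_0=v$ and $s'_0=u$. Define
\begin{equation}
a_{ij}=s_i\cdot s_j+s'_i\cdot s'_j\;,\qquad b_{ij}=s'_i\cdot s_j-s_i\cdot s'_j\;.
\end{equation}
For real angles $\eta_{ij}=-\eta_{ji}$, let
\begin{equation}
Z(\eta)=\Tr\exp\sum_{ij\in I}J_{ij}\left(a_{ij}\cos\eta_{ij}+b_{ij}\sin\eta_{ij}\right).
\label{eq:Zeta}
\end{equation}
Each summand is independent of the orientation of its edge. At $\eta=0$ the copies are independent.

\begin{lemma}\label{lem:twist}
For $n\in\{1,2\}$ and all $u$ and $\eta$, $Z(\eta)\le Z(0)$.
\end{lemma}

We prove this by writing $Z(\eta)$ as an absolutely convergent sum $\sum_\nu w_\nu\exp(\mathrm i\,\nu\cdot\eta)$ over integer vectors $\nu$, with $w_\nu\ge0$ independent of $\eta$.

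\subsubsection{Ising}
Write $s_i=\sqrt2\cos\phi_i$ and $s'_i=\sqrt2\sin\phi_i$, and let $\Delta_{ij}=\phi_i-\phi_j$. Then $a_{ij}=2\cos\Delta_{ij}$ and $b_{ij}=2\sin\Delta_{ij}$, so the bracket in (\ref{eq:Zeta}) equals $2\cos(\Delta_{ij}-\eta_{ij})$. Under $\Tr$, the angles $\phi_i-\phi_0$ are independent and uniform on the multiples of $\pi/2$.

Write each cosine as a sum of two complex exponentials and expand (\ref{eq:Zeta}) in powers of $J$. Each term is a positive number, times $\exp(\mathrm i\,\nu\cdot\eta)$, times $\prod_{i\ge1}\exp(\mathrm i k_i(\phi_i-\phi_0))$ for some integers $k_i$. The trace of the last product is $0$ or $1$, as required.

\subsubsection{XY}
Let $s_i$ and $s'_i$ have polar angles $\phi_i+\gamma_i$ and $\phi_i-\gamma_i-\pi/2$. Taking $\phi_i,\gamma_i$ independent and uniform on the circle for $i\ge1$ reproduces $\Tr$. The values $\phi_0,\gamma_0$ are fixed by $v$ and $u$. With $\Delta_{ij}=\phi_i-\phi_j$,
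\begin{align*}
a_{ij}&=2\cos\Delta_{ij}\cos(\gamma_i-\gamma_j)\;,\\
b_{ij}&=2\sin\Delta_{ij}\cos(\gamma_i+\gamma_j)\;.
\end{align*}
The bracket in (\ref{eq:Zeta}) is therefore
\begin{multline}
2\cos(\Delta_{ij}-\eta_{ij})\cos\gamma_i\cos\gamma_j\\
+2\cos(\Delta_{ij}+\eta_{ij})\sin\gamma_i\sin\gamma_j\;.
\label{eq:XYbracket}
\end{multline}
Write the cosines containing $\Delta_{ij}$ as complex exponentials and expand as before. The average over the $\phi_i$ again gives $0$ or $1$. Each term has a further factor
\[
\prod_{i=0}^N(\cos\gamma_i)^{p_i}(\sin\gamma_i)^{q_i}\;.
\]
Its average vanishes unless $p_i$ and $q_i$ are even for all $i\ge1$. By (\ref{eq:XYbracket}), the sums of all the $p_i$ and of all the $q_i$ are even. So in that case $p_0$ and $q_0$ are even too, and the factor is non-negative. This proves the lemma. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:response}}
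Let $A$ be a real antisymmetric matrix on $\{0,\dots,N\}$ supported on $I$, and put
\[
X=\sum_{ij\in I}A_{ij}b_{ij}=\sum_{i,j=0}^NA_{ij}\,s'_i\cdot s_j\;.
\]
Take $\eta_{ij}=tA_{ij}/J_{ij}$. By the lemma, the second derivative of $Z$ at $t=0$ is non-positive. Since $\av{a_{ij}}=2C_{ij}$ for independent copies, this says
\begin{equation}
\av{X^2}\le2\sum_{ij\in I}\frac{A_{ij}^2C_{ij}}{J_{ij}}\;.
\label{eq:current}
\end{equation}

Substitute $s_i=m_iv+\xi_i$ and $s'_i=m_iu+\xi'_i$, with $\xi_0=\xi'_0=0$, and define
\begin{equation}
x_j=\sum_{i=0}^NA_{ij}m_i\;,\qquad j=1,\dots,N\;.
\label{eq:source}
\end{equation}
The constant term of $X$ vanishes by antisymmetry, leaving
\begin{equation}
X=\sum_jx_j\,u\cdot\xi_j-\sum_jx_j\,v\cdot\xi'_j+\sum_{i,j}A_{ij}\,\xi'_i\cdot\xi_j\;.
\label{eq:split}
\end{equation}
The three sums are mutually orthogonal, because $\xi$ and $\xi'$ are independent and centred. An orthogonal map exchanging $u$ and $v$ carries one copy to the other, so each of the first two sums has variance $x^T\chi^ux$. Hence (\ref{eq:current}) implies
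\begin{equation}
x^T\chi^ux\le\sum_{ij\in I}\frac{A_{ij}^2C_{ij}}{J_{ij}}\;.
\label{eq:flow}
\end{equation}

Now let $x\in\mathbb R^N$ be arbitrary. Set $f=L(c^-)^{-1}Mx$, $f_0=0$, and
\[
A_{ij}=\frac{c^-_{ij}(f_j-f_i)}{m_im_j}\;.
\]
Then $\sum_iA_{ij}m_i=[L(c^-)f]_j/m_j=x_j$, so (\ref{eq:source}) holds. The right side of (\ref{eq:flow}) equals $f^TL(c^-)f=x^TML(c^-)^{-1}Mx$. This proves (\ref{eq:upper}).

For (\ref{eq:lower}), let $\theta_i$ be the angle of $s_i$ measured from $v$. For $f,x\in\mathbb R^N$ put $\partial=\sum_if_i\,\partial/\partial\theta_i$ and $Y=\sum_ix_i\sin\theta_i$. Integration by parts gives
\begin{align*}
\av{Y\,\partial\mathcal H}&=\av{\partial Y}=x^TMf\;,\\
\av{(\partial\mathcal H)^2}&=\av{\partial^2\mathcal H}=f^TL(c^+)f\;.
\end{align*}
Since $\av{Y^2}=x^T\chi^\perp x$, the Cauchy--Schwarz inequality with $f=L(c^+)^{-1}Mx$ gives (\ref{eq:lower}). \hfill$\square$

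\section{Imposing the diagonal constraint}

\subsection{Strong coupling regime}

Combining (\ref{eq:upper}) with (\ref{eq:diag}) excludes an interval of values for the smallest magnetization. A finite system that starts at zero temperature cannot cross this interval as it is heated.

\begin{theorem}\label{thm:order}
Consider the ferromagnet (\ref{eq:Ham}).

(a) If $n\in\{1,2\}$ and $4nR\le1$, then for every $i$
\begin{equation}
m_i^2\ge\frac{1+\sqrt{1-4nR}}{2}\ge1-2nR\;.
\label{eq:order}
\end{equation}

(b) If $n=2$, then $m_i^2\le1/(1+R_i)$ for every $i$.

(c) If $n=2$ and $8R\le1$, then
\begin{equation}
ML^{-1}M\preceq\chi^\perp\preceq(1-4R)^{-2}ML^{-1}M\;,
\label{eq:sandwich}
\end{equation}
and, with an absolute constant $K$,
\begin{equation}
|1-m_i^2-R_i|\le K\,R\,R_i\qquad\text{for every }i\;.
\label{eq:spinwave}
\end{equation}
\end{theorem}

\begin{proof}
(a) By (\ref{eq:diag}) and (\ref{eq:crude}), $1-m_i^2\le n\mu^{-2}m_i^2R_i$. At a site where $m_i^2=\mu$ this gives
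\begin{equation}
\mu(1-\mu)\le nR\;.
\label{eq:closed}
\end{equation}
Multiply all couplings and fields by $\tau\ge1$, which replaces $R$ by $R/\tau$. The function $\mu(\tau)$ is continuous. It tends to $1$ as $\tau\to\infty$, because $s_i\equiv v$ is the unique ground state. For $\tau>1$, (\ref{eq:closed}) gives $\mu(1-\mu)<1/4$, so $\mu(\tau)\ne1/2$. Therefore $\mu(1)\ge1/2$, and solving (\ref{eq:closed}) gives (\ref{eq:order}).

(b) By (\ref{eq:crude}) and (\ref{eq:diag}), $m_i^2R_i\le\chi^\perp_{ii}\le1-m_i^2$.

(c) Part (a) gives $\mu\ge1-4R\ge1/2$, so (\ref{eq:sandwich}) follows from (\ref{eq:crude}). In particular $\chi^\perp_{kk}=R_k(1+O(R))$ for every $k$. By (\ref{eq:diag}), it remains to show $\chi^\parallel_{kk}=O(R_k^2)$.

Suppose $|A_{ij}|\le J_{ij}$, and choose $|\eta_{ij}|\le\pi/2$ with $J_{ij}\sin\eta_{ij}=A_{ij}$. Lemma~\ref{lem:twist} states that
\[
\Big\langle\exp\Big(X-\sum_{ij\in I}J_{ij}(1-\cos\eta_{ij})a_{ij}\Big)\Big\rangle\le1\;.
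\]
Use $a_{ij}\le2$ and $1-\cos\eta_{ij}\le\sin^2\eta_{ij}$, and then apply Jensen's inequality to the average over $s'$ in (\ref{eq:split}). The result is
\begin{equation}
\Big\langle\exp\sum_jx_j\,u\cdot\xi_j\Big\rangle\le\exp\Big(2\sum_{ij\in I}\frac{A_{ij}^2}{J_{ij}}\Big)\;.
\label{eq:exp}
\end{equation}

Take $t=\pm1/(2\sqrt{R_k})$, $f_j=t\,m_k[L^{-1}]_{jk}$, $f_0=0$, and
\[
A_{ij}=\frac{J_{ij}(f_j-f_i)}{m_im_j}\;.
\]
Then (\ref{eq:source}) gives $x_j=t\delta_{jk}$. Moreover
\[
\frac{|A_{ij}|}{J_{ij}}\le\frac{|t|R_k}{\mu}\le1\;,\qquad
\sum_{ij\in I}\frac{A_{ij}^2}{J_{ij}}\le\frac{t^2R_k}{\mu^2}\le1\;.
\]
So (\ref{eq:exp}) gives $\av{\cosh(t\,u\cdot\xi_k)}\le\exp(2)$. As $\cosh y\ge y^4/24$, we get $\av{(u\cdot\xi_k)^4}=O(R_k^2)$ for every $u$, and hence $\av{|\xi_k|^4}=O(R_k^2)$.

Finally, $|s_k|=1$ means $2m_k\,v\cdot\xi_k=1-m_k^2-|\xi_k|^2$. Taking variances,
\[
\chi^\parallel_{kk}\le\frac{\av{|\xi_k|^4}}{4m_k^2}=O(R_k^2)\;.\qedhere
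\]
\end{proof}

The condition in (a) is the prediction (\ref{eq:prediction}) up to a factor of four. Equation (\ref{eq:spinwave}) is the spin-wave law. For the nearest-neighbour model on $\mathbb Z^d$, a full low-temperature expansion was obtained from infrared bounds in~\cite{BFLLS}. Here we obtain only the leading term, but with a constant that does not depend on the graph.

The theorem also applies to finite connected graphs in zero field. Choose any site $j$ as the vertex $0$. By symmetry $m_i$ becomes $\av{s_i\cdot s_j}$. If all pairwise effective resistances are at most $1/(4n)$, then all pair correlations are at least $1/\sqrt2$.

\subsection{Infinite graphs}

Let $w_{ij}=w_{ji}\ge0$ define a connected graph on a countably infinite set, with $w_{ii}=0$ and $\sum_jw_{ij}<\infty$ for each $i$. Degrees need not be bounded. Put $J=\beta w$. For a finite set $\Lambda$, fix all spins outside $\Lambda$ to $v$. This is a model of the form (\ref{eq:Ham}), with $H_i=\beta\sum_{j\notin\Lambda}w_{ij}$; denote its magnetizations by $m_i^\Lambda$.

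As $\Lambda$ increases to the whole graph, $\beta R_i$ increases to $r_i$, the effective resistance from $i$ to infinity for the conductances $w$. It is finite exactly when the random walk with steps proportional to $w_{ij}$ is transient. The graph is \emph{uniformly transient} if $r=\sup_ir_i<\infty$.

\begin{corollary}\label{cor:infinite}
(a) If the graph is uniformly transient, $n\in\{1,2\}$ and $\beta\ge4nr$, then $m_i^\Lambda\ge1/\sqrt2$ for all finite $\Lambda$ and all $i\in\Lambda$.

(b) Suppose that the automorphisms preserving $w$ act transitively. Then the XY model has $\liminf_\Lambda m_i^\Lambda>0$ at some finite $\beta$ if and only if the random walk is transient.
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:order}(a), since $R\le r/\beta$. In (b), $r_i$ does not depend on $i$, so transience is uniform and (a) applies. If the walk is recurrent, then $R_i\to\infty$, and Theorem~\ref{thm:order}(b) gives $m_i^\Lambda\to0$ at every $\beta$, as is already known~\cite{MW}.
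\end{proof}

Part (b) covers every Cayley graph of an infinite finitely generated group. It also covers every summable, translation-invariant ferromagnetic interaction that connects $\mathbb Z^d$, in any dimension and of any range. There
\[
r=\int_{[-\pi,\pi]^d}\frac{d^dk}{(2\pi)^d}\,\frac1{\sum_xw_x(1-\cos k\cdot x)}\;,
\]
and the XY model orders at low temperature exactly when this integral converges. Without homogeneity, transience alone is not enough: there are transient trees on which even the Ising model never orders~\cite{Lyo}.

For $n=1$, the standard random-cluster comparison~\cite{Gri} bounds $m_i^\Lambda$ by the probability that $i$ is joined to the complement of $\Lambda$ in independent bond percolation with $p_{ij}=1-\exp(-2J_{ij})$. For unit conductances, part (a) thus gives $p_c\le1-\exp(-8r)$. This recovers the theorem of~\cite{EST} that $p_c<1$ on uniformly transient graphs.

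\subsection{Weak coupling limit}

The factor of four comes from replacing $C_{ij}$ by $1$. When each spin has many weak couplings the factorized beliefs are accurate, and this loss can be avoided.

Suppose that $\sum_jw_{ij}=1$ for every $i$, so that $w$ is the transition matrix of the walk. Let
\begin{equation}
\delta=\sup_i\sum_{k\ge1}[w^k]_{ii}
\end{equation}
be the largest expected number of returns. Then $r=1+\delta$, and (\ref{eq:prediction}) reads $\beta>n(1+\delta)$.

\begin{theorem}\label{thm:weak}
Let $n\in\{1,2\}$, let $w$ have unit row sums, and suppose $\epsilon=\delta^{1/6}<1/4$. If $\beta\ge n/(1-4\epsilon)$, then $(m_i^\Lambda)^2>\epsilon$ for all finite $\Lambda$ and all $i\in\Lambda$.
\end{theorem}

\begin{proof}
Fix $\Lambda$ and write $\beta=nb$. We first bound the error of the factorized beliefs. The mean of $s_i$ given all other spins is $F(h_i)$, where
\[
h_i=H_iv+\sum_{k\in\Lambda}J_{ik}s_k
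\]
and $F(h)$ is the mean of a single spin in the field $h$. The Jacobian of $F$ is the covariance matrix of a unit vector, so $F$ is $1$-Lipschitz. For distinct $i,j\in\Lambda$,
\begin{align*}
C_{ij}-m_im_j&=\av{(F(h_i)-F(\av{h_i}))\cdot\xi_j}\\
&\le\av{|h_i-\av{h_i}|^2}^{1/2}\;.
\end{align*}

Apply (\ref{eq:crude}) in each of the $n$ directions to the vector $x_k=J_{ik}$, $k\in\Lambda$. This vector is non-negative, $m_k\le1$, and entrywise $0\le L^{-1}\le\beta^{-1}\sum_{l\ge0}w^l$. Therefore
\[
\av{|h_i-\av{h_i}|^2}\le\frac{n\beta}{\mu^2}\sum_{l\ge2}[w^l]_{ii}\le\frac{n^2b\,\delta}{\mu^2}\;.
\]
Thus $C_{ij}\le m_im_j+\kappa$ with $\kappa=n\sqrt{b\delta}/\mu$. This holds trivially when $j=0$. Since $m_im_j\ge\mu$,
\[
\frac{J_{ij}}{c^-_{ij}}\le\frac1\mu+\frac{\kappa}{\mu^2}\qquad\text{for all }ij\in I\;.
\]

Insert this in (\ref{eq:upper}), and use (\ref{eq:diag}) at a site with $m_i^2=\mu$. As $R\le(1+\delta)/\beta$,
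\begin{equation}
1-\mu\le nR\Big(1+\frac\kappa\mu\Big)\le(1+\delta)\Big(\frac1b+\frac{n\sqrt\delta}{\sqrt b\,\mu^2}\Big)\;.
\end{equation}
If $b\ge1/(1-4\epsilon)$ and $\mu=\epsilon$, the right side is at most $(1+\epsilon^6)(1-2\epsilon)<1-\epsilon$, a contradiction. So $\mu\ne\epsilon$ throughout this range of $b$. Since $\mu$ is continuous in $b$ and tends to $1$ as $b\to\infty$, we conclude that $\mu>\epsilon$.
\end{proof}

In the other direction, the known inequality $n\,m_i\le\sum_{j=0}^NJ_{ij}m_j$~\cite{Grif,AS} gives, by iteration, $m_i^\Lambda\to0$ for $\beta<n$. The threshold for spontaneous magnetization therefore satisfies
\begin{equation}
n\le\beta_c\le\frac{n}{1-4\delta^{1/6}}\qquad(\delta<4^{-6})\;.
\end{equation}
So $\beta_c\to n$ as $\delta\to0$, uniformly over such graphs. This applies, for example, to the XY model on $\mathbb Z^d$, $d\ge3$, with couplings uniform on a ball of growing radius. Mean-field limits for spread-out reflection positive couplings were studied in~\cite{BCC}. We do not expect the exponent $1/6$ to be optimal.

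\section{Conclusion}

The constraint used in~\cite{RRT} to correct mean-field beliefs can also serve as a method of proof. For Ising and XY ferromagnets, the exact response is bounded by a mean-field response built from the magnetizations and edge correlations. Requiring the self-response to equal the variance then forces order whenever all effective resistances are small. For the XY model on vertex-transitive graphs, the division into transient and recurrent cases made by constrained mean field on lattices is exactly the right one.

The argument has three limitations. First, in general it gives the threshold $4nR\le1$ rather than $nR<1$. Second, the bound (\ref{eq:upper}) degenerates as the magnetization vanishes, so it gives no infrared bound at the critical point. Third, the expansion behind Lemma~\ref{lem:twist} needs non-negative couplings and $n\le2$. In the proof of Theorem~\ref{thm:order}(a), however, the restriction on $n$ enters only through (\ref{eq:current}), which is a quadratic inequality between two-point functions. Proving it for $n\ge3$, even with a larger constant, would give order for Heisenberg ferromagnets on all uniformly transient graphs.

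\end{document}
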